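\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\caS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nin}{N^{\mathrm{in}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\bf Near-Optimal Inapproximability of the Distance to Network-Respecting Uncontrollability}
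\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the polynomial-time test of Murota and Soma for network-respecting controllability can be made robust to perturbations.
Consider a networked linear time-invariant system with $n$ states and system matrices of norm at most one.
Let $d$ be its distance to the nearest real system on the same network that is not network-respecting controllable.
For every fixed $\gamma\in(0,1)$, we prove that it is NP-hard to distinguish $d\ge 1/2$ from $d\le 2^{-n^{1-\gamma}}$, even for subsystems of dimension at most two with zero local dynamics.
Call an upper bound on $d$ an estimate of order $K$ if it is at most $d^{1/K}$ times a polynomial in the number $\nu$ of states and arcs.
We show that order $n$ is attainable in polynomial time, whereas order $n^{1-\gamma}$ is NP-hard.
For subsystems of dimension at most two and $6\le K\le n$, we attain order $K$ in time $\nu^{O(n/K)}$ times a polynomial.
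Under the exponential time hypothesis, this is optimal up to a logarithmic factor in the exponent for nondecreasing, efficiently computable $K=o(n/\log n)$.
Finally, order one is attainable in polynomial time for scalar subsystems and for acyclic networks.
With unrestricted subsystem dimensions, order $n^{1-\gamma}$ is NP-hard on every fixed network that has a directed cycle and is reachable from its inputs.
\end{abstract}

\section{Introduction}\label{sec:intro}
The matrices of a linear time-invariant (LTI) system are rarely known exactly.
Besides asking whether a system is controllable, one therefore asks for its \emph{distance to uncontrollability}, the norm of the smallest perturbation that destroys controllability~\cite{Pai81}.
Both questions are tractable.
The Kalman rank condition answers the first, and singular value versions of the Popov--Belevitch--Hautus (PBH) test answer the second~\cite{Eis84,Gu00,HD04}.

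Murota and Soma~\cite{MS26} recently introduced a notion of controllability for \emph{networked} LTI systems.
They view such a system as a quiver representation and call it \emph{network-respecting controllable} if no proper subrepresentation contains the inputs.
When this property fails, changes of basis inside the subsystems put all system matrices into block triangular form at once.
They test the property, and compute the resulting Kalman-type decomposition, in polynomial time.
Their algorithm relies on exact rank decisions.
It does not distinguish a system that is safely controllable in their sense from one that is within rounding error of being decomposable.

It is natural to ask whether their algorithm can be strengthened to do so, as in the classical case.

\subsection{Our contributions}
We show that it cannot unless $\mathrm{P}=\mathrm{NP}$, and we nearly determine the best guarantee that remains possible.
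Let $V$ be a networked LTI system with $n$ states whose matrices have norm at most one, and let $\nu$ be its total number of states and arcs.
Let $d(V)$ be the least $\delta$ such that real perturbations of norm at most $\delta$ to the individual system matrices can destroy network-respecting controllability.
The algorithm of~\cite{MS26} decides whether $d(V)=0$.
An \emph{estimator of order $K$} returns a number $\hat d$ with
\[
    d(V)\le \hat d\le \nu^{O(1)}\,d(V)^{1/K}.
\]
Order one is approximation within a polynomial factor, and a larger order is a weaker guarantee.
Table~\ref{tab:results} summarizes our results.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Systems & Order & Complexity & Reference\\
\hline
all & $n$ & polynomial & Thm~\ref{thm:gramian}\\
subsystem dimensions $\le2$ & $n^{1-\gamma}$ & NP-hard & Cor~\ref{cor:hard}\\
subsystem dimensions $\le2$ & $K\in[6,n]$ & $\nu^{O(n/K)}L^{O(1)}$ & Thm~\ref{thm:tradeoff}\\
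subsystem dimensions $\le2$ & $K=o(n/\log n)$ & not $2^{o(n/K)}L^{O(1)}$ under ETH & Cor~\ref{cor:hard}\\
scalar subsystems or acyclic network & $1$ & polynomial & Thm~\ref{thm:network}\\
fixed input-reachable network with a cycle & $n^{1-\gamma}$ & NP-hard & Thm~\ref{thm:network}\\
\hline
\end{tabular}
\caption{Complexity of estimating $d(V)$. Here $\gamma\in(0,1)$ is fixed and $L$ is the input length. ETH is the exponential time hypothesis. In the fourth row, $K$ is nondecreasing and efficiently computable. In the last row, the subsystem dimensions are unrestricted.\label{tab:results}}
\end{table}

\paragraph{Hardness across an exponential gap.}
Our main result is that distinguishing $d(V)\ge1/2$ from $d(V)\le2^{-n^{1-\gamma}}$ is NP-hard.
This holds for systems with one scalar input, subsystems of dimension at most two, zero local dynamics, and entries in $\{0,\pm1/2,1\}$.
Thus, even when a block triangular form with error $2^{-n^{1-\gamma}}$ exists, it is NP-hard to find one with error below $1/2$.

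The exact problem is easy because subrepresentations are closed under intersection, so that there is a unique minimal one to look for.
Approximate subrepresentations lack this property.
Along a path whose arcs carry $\diag(1,1/2)$, an exponentially small error can steer a line to either of two orthogonal directions, whereas reducing the dimension of a subspace requires a constant error.
We use such a path to choose the value of a Boolean variable, and its transpose as an AND gate.

\paragraph{Algorithms that nearly match the lower bound.}
A Gramian gives a polynomial-time estimator of order $n$ for all systems.
On the class of hard instances above, it distinguishes $d(V)\ge1/2$ from $d(V)\le7^{-n}$ in polynomial time.
For subsystems of dimension at most two, we obtain the whole trade-off between order and time, up to a logarithmic factor in the exponent and assuming ETH.
The algorithm guesses $O(n/K)$ vectors of an optimal approximate subrepresentation and reconstructs a good one from them.
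We do not know whether this algorithm extends to larger bounded dimensions, or whether the logarithmic factor can be removed.

\paragraph{The role of the network.}
Both subsystems of dimension two and directed cycles are needed for hardness.
Conversely, when the subsystem dimensions are unrestricted, a single directed cycle suffices in any fixed network that is reachable from its inputs.
The proof also gives an exponential hardness gap for the distance from a pair of real matrices to a pair with a nontrivial common invariant subspace.

\subsection{Related work}
The work of Murota and Soma~\cite{MS26} builds on King's semistability~\cite{Kin94} and on Bader's interpretation of controllability in these terms~\cite{Bad08}.
Their algorithms, like those of Iwamasa, Oki, and Soma~\cite{IOS24} for acyclic quivers, concern exact subrepresentations.
To our knowledge, the complexity of computing or estimating $d(V)$ has not been studied.

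For a single LTI system, Eising~\cite{Eis84} gave a formula for the complex distance to uncontrollability, and Gu~\cite{Gu00} gave an efficient algorithm.
The real distance is treated in~\cite{HD04,KK09}; see~\cite{NP26} for a recent survey of matrix nearness problems.
Bianchin et al.~\cite{BFGP17} studied edge perturbations that destroy the ordinary observability of a network.
Clotet and Magret~\cite{CM13} gave upper bounds on the distance to uncontrollability of switched systems.

The closest hardness result we know is due to Zhang, Xia, and Zhan~\cite{ZXZ23}.
They consider ordinary controllability and restrict the perturbation to an affine family that is part of the input.
They show that it is NP-hard to decide whether any member of the family is uncontrollable.
In our problem, all entries of all system matrices may be perturbed, and a suitable perturbation always exists.
Nontrivial estimates are possible, and the question is how good they can be.

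Our estimator of order $n$ adapts a classical idea.
Boley and Lu~\cite{BL86} related the distance to uncontrollability to gaps between the singular values of the controllability matrix; see also Demmel~\cite{Dem87}.
We apply such a gap argument to a Gramian of the kind used for bilinear systems~\cite{BD11}.
The exponential ill-conditioning of networks with few actuators, and its relief by adding actuators, are also well known~\cite{PZB14}.

\paragraph{Organization of this paper.}
Section~\ref{sec:pre} defines the distance and the estimators.
Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:alg} gives the algorithms.
Section~\ref{sec:network} treats the dependence on the network.

\section{Preliminaries on approximate subrepresentations}\label{sec:pre}
We use the notation of~\cite{MS26}.
All vector spaces are real and Euclidean, and $\norm{\cdot}$ is the Euclidean or spectral norm.
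For an orthogonal projector $P$, we write $P^\perp=I-P$.

Let $N=(N_0,N_1)$ be a quiver without self-loops, where an arc $a$ has tail $ta$ and head $ha$.
Each subsystem $i\in N_0$ has a state space $V(i)=\R^{\alpha(i)}$ with $\alpha(i)\ge1$, and the subsystems in $\Nin_0\subseteq N_0$ have inputs.
A networked LTI system is given by
\[
    \dot{\mathbf x}_i=A(i)\mathbf x_i+\sum_{a\in N_1:\,ha=i}V(a)\mathbf x_{ta}+B(i)\mathbf u_i\qquad(i\in N_0),
\]
where the last term is present only for $i\in\Nin_0$.
We omit outputs, which do not affect controllability.

Form a quiver $Q=(Q_0,Q_1)$ from $N$ by adding a self-loop carrying $A(i)$ at each $i\in N_0$.
For each $i\in\Nin_0$, also add an \emph{input vertex} carrying the input space, with an arc to $i$ carrying $B(i)$.
The system is then a representation $V$ of $Q$, and $V(a)$ denotes the matrix on any arc $a\in Q_1$.
We put
\[
    n=\sum_{i\in N_0}\alpha(i),\qquad \nu=n+|Q_1|,\qquad q=\max_{i\in Q_0}|\{a\in Q_1: ha=i\}|.
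\]
The system is \emph{normalized} if $\norm{V(a)}\le1$ for all $a\in Q_1$.
In algorithmic statements, the entries are rational and $L$ is the input length.

A \emph{family} $W$ consists of subspaces $W(i)\le V(i)$ for $i\in Q_0$, with $W(i)=V(i)$ at every input vertex.
We say that $i$ is \emph{full} if $W(i)=V(i)$, and that $W$ is \emph{proper} if some subsystem is not full.
Let $P_i$ be the orthogonal projector onto $W(i)$.
The \emph{residual} of an arc $a$ is $\norm{P_{ha}^\perp V(a)P_{ta}}$, and $\rho(W)$ is the largest residual over $a\in Q_1$.
By \cite[Lemma~3.5]{MS26}, the system is network-respecting controllable if and only if no proper family has $\rho(W)=0$.
The reader may take this as the definition.

\begin{definition}[Distance to network-respecting uncontrollability]
Let $d(V)$ be the infimum of $\max_{a\in Q_1}\norm{V(a)-V'(a)}$ over all real representations $V'$ of $Q$ on the same spaces that are not network-respecting controllable.
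\end{definition}

\begin{lemma}\label{lem:residual}
We have $d(V)=\min\{\rho(W): W\text{ is a proper family}\}$.
In particular, $d(V)\le1$ if $V$ is normalized.
\end{lemma}
\begin{proof}
The minimum exists by compactness.
A family $W$ is a subrepresentation of the system with matrices $V'(a)=V(a)-P_{ha}^\perp V(a)P_{ta}$, which is at distance $\rho(W)$ from $V$.
Conversely, if $W$ is a subrepresentation of some $V'$, then $P_{ha}^\perp V(a)P_{ta}=P_{ha}^\perp(V(a)-V'(a))P_{ta}$ has norm at most $\norm{V(a)-V'(a)}$.
\end{proof}

In orthonormal bases adapted to $W$, the system takes the block form of \cite[Theorem~3.6]{MS26}, except that the zero blocks become blocks of norm at most $\rho(W)$.
So $d(V)$ is also the least error of a nontrivial approximate decomposition.

\begin{definition}[Estimator]
An \emph{estimator of order $K=K(n)$} for a class of normalized systems is an algorithm that returns a rational $\hat d$ with $d(V)\le\hat d\le\nu^c\,d(V)^{1/K}$ for every $V$ in the class.
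Here $c$ is a positive integer independent of $V$.
\end{definition}

Measuring the whole perturbation in the Frobenius norm changes $d(V)$ by a factor of at most $\nu$, so it does not affect which orders are attainable.

We use the following standard result of real algebraic geometry.

\begin{theorem}[{\cite{Ren92}; see also \cite{BPR06}}]\label{thm:signs}
Let $f_1,\dots,f_p$ be polynomials in $m\ge1$ variables, of degree at most $D\ge2$, with rational coefficients of bit length at most $L$.
\begin{enumerate}
\item The sign vectors attained by $(f_1,\dots,f_p)$ on $\R^m$ can be listed in time $(pD)^{O(m)}L^{O(1)}$.
\item Let $m$ be fixed. A prenex sentence over $\R$ in these variables, whose quantifier-free part is a polynomial-time computable function of the signs of $f_1,\dots,f_p$, can be decided in time polynomial in $p$, $D$, and $L$.
\end{enumerate}
\end{theorem}

All 3-CNF formulas below have three distinct variables in every clause, and every variable occurs in some clause.
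By the sparsification lemma~\cite{IPZ01}, ETH implies that satisfiability of such formulas with $M$ clauses cannot be decided in time $2^{o(M)}$.

\section{Lower bounds for two-dimensional subsystems}\label{sec:hard}
In this section, we encode satisfiability in the distance $d(V)$.
Let $\mathcal C$ be the class of normalized systems with the following properties:
\begin{itemize}
\item there is a single scalar input, and $\alpha(i)\le2$ and $A(i)=O$ for all $i\in N_0$;
\item $N$ has no parallel arcs, and $q\le3$;
\item $N$ becomes acyclic when one scalar subsystem is deleted.
\end{itemize}

\begin{theorem}\label{thm:gap}
Given a 3-CNF formula $\varphi$ with $M$ clauses, an integer $k\ge1$, and a rational $\eps\in(0,1/2]$, one can construct a system $V\in\mathcal C$ with $n\le31kM$ and entries in $\{0,\pm1/2,1,\eps\}$ such that
\[
    d(V)\le\eps^k\quad\text{if $\varphi$ is satisfiable},\qquad
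    d(V)\ge\eps\quad\text{otherwise}.
\]
The construction takes time polynomial in $M$, $k$, and the bit length of $\eps$.
The network and the dimensions do not depend on $\eps$.
\end{theorem}

\subsection{The construction}
Let $e_1,e_2$ be the standard basis of $\R^2$, and put
\[
    e_\pm=\frac{e_1\pm e_2}{2},\qquad T=\begin{bmatrix}1&0\\0&\eps\end{bmatrix}.
\]
A \emph{chain} is a directed path of $k+1$ two-dimensional subsystems whose $k$ arcs carry $T$.
All subsystems outside chains are scalar, and all local dynamics are zero.

A \emph{gate} from two scalar subsystems $i,i'$ to a scalar subsystem $j$ consists of a new chain and three further arcs.
Arcs carrying $e_+$ and $e_-$ go from $i$ and $i'$, respectively, to the first vertex of the chain.
An arc carrying $e_2^\top$ goes from the last vertex of the chain to $j$.

The system consists of the following parts; see Figure~\ref{fig:gadgets}.
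\begin{itemize}
\item \emph{[root]} A scalar subsystem $s$ receives the only input, with $B(s)=1$.
\item \emph{[variables]} Each variable $x$ has a chain and two scalar subsystems $[x]$ and $[\neg x]$.
An arc carrying $e_2$ goes from $s$ to the first vertex of the chain.
Arcs carrying $e_+^\top$ and $e_-^\top$ go from its last vertex to $[x]$ and $[\neg x]$, respectively.
\item \emph{[clauses]} The $j$th clause $l_1\vee l_2\vee l_3$ has scalar subsystems $y_j$ and $z_j$, a gate from $[l_1],[l_2]$ to $y_j$, and a gate from $y_j,[l_3]$ to $z_j$.
For $j<M$, an arc carrying $1$ goes from $z_j$ to $z_{j+1}$.
\item \emph{[feedback]} An arc carrying $e_1$ goes from $z_M$ to the first vertex of every variable chain.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,x=1.7cm,y=0.8cm]
  \node (s) at (0,0.7) {$s$}; \node (z) at (0,-0.7) {$z_M$};
  \node (g0) at (1,0) {$\R^2$}; \node (g1) at (2,0) {$\R^2$};
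  \node (gd) at (3,0) {$\cdots$}; \node (gk) at (4,0) {$\R^2$};
  \node (x) at (5,0.7) {$[x]$}; \node (nx) at (5,-0.7) {$[\neg x]$};
  \draw[->] (s) -- node[above]{$e_2$} (g0); \draw[->] (z) -- node[below]{$e_1$} (g0);
  \draw[->] (g0) -- node[above]{$T$} (g1); \draw[->] (g1) -- node[above]{$T$} (gd);
  \draw[->] (gd) -- node[above]{$T$} (gk);
  \draw[->] (gk) -- node[above]{$e_+^\top$} (x); \draw[->] (gk) -- node[below]{$e_-^\top$} (nx);
  \node (i) at (0,-2.1) {$i$}; \node (ii) at (0,-3.5) {$i'$};
  \node (f0) at (1,-2.8) {$\R^2$}; \node (f1) at (2,-2.8) {$\R^2$};
  \node (fd) at (3,-2.8) {$\cdots$}; \node (fk) at (4,-2.8) {$\R^2$}; \node (j) at (5,-2.8) {$j$};
  \draw[->] (i) -- node[above]{$e_+$} (f0); \draw[->] (ii) -- node[below]{$e_-$} (f0);
  \draw[->] (f0) -- node[above]{$T$} (f1); \draw[->] (f1) -- node[above]{$T$} (fd);
  \draw[->] (fd) -- node[above]{$T$} (fk); \draw[->] (fk) -- node[above]{$e_2^\top$} (j);
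\end{tikzpicture}
\caption{The gadget for a variable $x$ (top) and a gate (bottom).\label{fig:gadgets}}
\end{figure}

Every directed cycle of $N$ passes through $z_M$, and the other conditions for $V\in\mathcal C$ are immediate.
There are at most $3M$ variables and exactly $2M$ gates.
Each accounts for at most $2k+4$ states, so $n\le5M(2k+4)+1\le31kM$.

Given subspaces $W(i)$, we call a scalar subsystem \emph{on} if $W(i)=\R$ and \emph{off} otherwise.
A literal subsystem that is on represents a \emph{false} literal.

\begin{lemma}\label{lem:gadgets}
Suppose that every arc of $N$ has residual less than $\eps$.
\begin{enumerate}
\item The dimension of $W(i)$ is nondecreasing along each chain.
\item If $W(i)\ne\{0\}$ at the last vertex of the chain of $x$, then $[x]$ or $[\neg x]$ is on.
\item If both inputs of a gate are on, then its chain is full and its output is on.
\end{enumerate}
\end{lemma}
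\begin{proof}
Let $a$ be an arc of a chain.
For nonzero $w\in W(ta)$, we have $\norm{Tw}\ge\eps\norm w>\norm{P_{ha}^\perp Tw}$.
Hence $P_{ha}T$ is injective on $W(ta)$, which proves the first claim.

Every unit vector $u\in\R^2$ satisfies
\begin{equation}\label{eq:half}
    \max\{|e_+^\top u|,|e_-^\top u|\}=\frac{|u_1|+|u_2|}{2}\ge\frac12\ge\eps.
\end{equation}
Taking $u\in W(i)$ proves the second claim.
For the third, a unit vector orthogonal to the subspace at the first vertex of the chain would give a residual of at least $\eps$ by~\eqref{eq:half}.
So that vertex is full, and the whole chain is full by the first claim.
Since $\norm{e_2^\top}=1$, the output is on.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{[Satisfiable case]}
Fix a satisfying assignment.
Turn $s$ on, and turn $[l]$ on exactly when the literal $l$ is false.
Turn the output of a gate on exactly when both of its inputs are on.
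Every clause has a true literal, so all $z_j$ are off.

At position $p\in\{0,\dots,k\}$ of the chain of $x$, take the line spanned by $\eps^{k-p}e_1\pm e_2$.
The sign is $+$ if $x$ is false and $-$ if $x$ is true.
The matrix $T$ maps each line onto the next.
The last line is spanned by $e_\pm$, and $e_\mp^\top e_\pm=0$, so both outgoing arcs have residual zero.
The residual of the arc from $s$ is the distance from $e_2$ to $\spn(\eps^ke_1\pm e_2)$, which is at most $\eps^k$.

At the first vertex of a gate, take the span of those vectors $e_\pm$ whose input is on.
At the later vertices, take its images under the powers of $T$.
Only the output arc can have a nonzero residual, and only if exactly one input is on.
The last subspace is then $\spn(e_1\pm\eps^ke_2)$, so this residual is at most $\eps^k$.

The arcs leaving the vertices $z_j$ have residual zero because these vertices are off.
We have found a proper family with $\rho(W)\le\eps^k$.

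\emph{[Unsatisfiable case]}
Let $W$ be a family with $\rho(W)<\eps$.
Then $s$ is on, and the first subspace of every variable chain is nonzero.
By Lemma~\ref{lem:gadgets}, $[x]$ or $[\neg x]$ is on for every variable $x$.
We can therefore choose an assignment all of whose false literals are on.
It violates some clause, say the $j$th.
The two gates of this clause turn $y_j$ and $z_j$ on, and hence $z_M$ is on.

The first subspace of every variable chain is now at distance less than $1/2$ from both $e_1$ and $e_2$.
It is full, because a unit normal vector would have both coordinates below $1/2$ in absolute value.
Thus all variable chains are full and all literal subsystems are on.
By Lemma~\ref{lem:gadgets}, all gates are full and their outputs are on.
So $W$ is not proper, and Lemma~\ref{lem:residual} gives $d(V)\ge\eps$.
\end{proof}

\subsection{Consequences for estimators}

\begin{corollary}\label{cor:hard}
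Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item For $V\in\mathcal C$ with entries in $\{0,\pm1/2,1\}$, it is NP-hard to distinguish $d(V)\ge1/2$ from $d(V)\le2^{-n^{1-\gamma}}$.
\item Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time estimator of order $n^{1-\gamma}$ for $\mathcal C$.
\item Let $K(n)=o(n/\log n)$ be a nondecreasing function with positive integer values, computable in time polynomial in $n$.
Under ETH, no estimator of order $K$ for $\mathcal C$ runs in time $2^{o(n/K)}L^{O(1)}$.
In particular, none runs in polynomial time.
\end{enumerate}
\end{corollary}
\begin{proof}
Choose an integer $k\ge(62M)^{1/\gamma}$ that is polynomial in $M$.
Then $2n^{1-\gamma}\le62Mk^{1-\gamma}\le k$, and the first claim follows with $\eps=1/2$.

Now consider an estimator of order $K$ with constant $c$, and suppose that $k\ge2K(n)$.
Choose $\eps=\nu^{-c}/2$, which is possible because $\nu$ does not depend on $\eps$.
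If $\varphi$ is satisfiable, then $\hat d\le\nu^c\eps^2=\eps/2$.
Otherwise, $\hat d\ge\eps$.
So the estimator decides satisfiability, which proves the second claim.

For the third claim, let $n$ be the least positive integer with $n\ge62M\,K(n)$, and put $k=2K(n)$.
The system of Theorem~\ref{thm:gap} has at most $n$ states.
Pad it to exactly $n$ states with scalar subsystems, each fed from $s$ by an arc carrying $1$.
These can be turned on in the satisfiable case and are forced on in the other case, so both bounds on $d(V)$ persist.
Choose $\eps$ as above for the padded system.

By the minimality of $n$ and the monotonicity of $K$, we have $n/K(n)\le62M+1$.
Since $n\ge62M$ and $\log n=o(n/K(n))$, it follows that $\log n=o(M)$.
Finding $n$ and building the system take time $n^{O(1)}=2^{o(M)}$.
The assumed estimator would therefore decide satisfiability in time $2^{o(M)}$.
\end{proof}

\begin{remark}
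The systems with $d(V)\ge1/2$ in the reduction come from unsatisfiable formulas.
Unless $\mathrm{NP}=\mathrm{coNP}$, such systems do not always have short, efficiently checkable certificates even of the bound $d(V)>2^{-n^{1-\gamma}}$.
This rules out any PBH-type or semidefinite criterion that would provide such certificates.
\end{remark}

\begin{remark}
Transposing all matrices gives the same lower bounds for network-respecting observability.
They also hold for network-respecting \emph{target} controllability \cite[Section~3.6]{MS26} on acyclic networks.
For this, delete the feedback arcs and take $z_M$ as the only target.
The proof above shows that $z_M$ is off in the satisfiable case, and forces it on in the other case without using the feedback arcs.
\end{remark}

\section{Algorithms for estimating the distance}\label{sec:alg}
In this section, we show that Corollary~\ref{cor:hard} is nearly tight.
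Throughout, $V$ is normalized and $\theta=1/(4q)$.

\subsection{Gramians and an estimator of order \texorpdfstring{$n$}{n}}
A \emph{source} is a tuple $Z=(Z_j)_{j\in Q_0}$ of positive semidefinite matrices, where $Z_j$ acts on $V(j)$.
We write $[j,Y]$ for the source that equals $Y$ at $j$ and zero elsewhere.
For a walk $\pi$ in $Q$, let $|\pi|$ be its length, $t\pi$ its first vertex, and $V(\pi)$ the product of its matrices.
Define the \emph{Gramians}
\[
    \Gamma^Z_i=\sum_{\pi\text{ ending at }i}\theta^{|\pi|}\,V(\pi)Z_{t\pi}V(\pi)^\top\qquad(i\in Q_0),
\]
where the empty walk is included.
At most $q^\ell$ walks of length $\ell$ end at $i$, so the series converges.
The Gramians satisfy
\begin{equation}\label{eq:lyap}
    \Gamma^Z_i=Z_i+\theta\sum_{a:\,ha=i}V(a)\Gamma^Z_{ta}V(a)^\top.
\end{equation}
This linear system has a unique solution, because the last term is a contraction with factor $1/4$ in the norm $\max_i\norm{\cdot}$.
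Thus $Z\mapsto\Gamma^Z$ is a rational linear map that can be computed in polynomial time.

\begin{lemma}\label{lem:leak}
If $W$ is a family and $Z_j\preceq P_j$ for all $j$, then $\norm{P_i^\perp\Gamma^Z_iP_i^\perp}\le\rho(W)^2$ for all $i$.
\end{lemma}
\begin{proof}
For a walk $\pi$ ending at $i$, we have $\norm{P_i^\perp V(\pi)P_{t\pi}}\le|\pi|\,\rho(W)$.
This follows by induction on $|\pi|$, inserting $I=P_{ta}+P_{ta}^\perp$ before the last arc $a$.
Summing over walks gives the bound $\rho(W)^2\sum_{\ell\ge0}\ell^24^{-\ell}=\frac{20}{27}\rho(W)^2$.
\end{proof}

\begin{theorem}\label{thm:gramian}
Let $Z$ be the source that equals $I$ at the input vertices and zero elsewhere.
Let $\lambda$ be the least eigenvalue of the matrices $\Gamma^Z_i$ for $i\in N_0$.
Then
\[
    \lambda^{1/2}\le d(V)\le2\sqrt q\,\lambda^{1/(2n)}.
\]
Consequently, there is a polynomial-time estimator of order $n$ for all normalized systems.
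\end{theorem}
\begin{proof}
The lower bound follows by applying Lemma~\ref{lem:leak} to an optimal proper family.
If $\lambda\ge1$, the upper bound is trivial.
If $\lambda=0$, then the subspaces $\im\Gamma^Z_i$ form a proper family with residual zero by~\eqref{eq:lyap}.

Suppose that $0<\lambda<1$.
Replace each of the $n$ eigenvalues by its minimum with $1$, and list the results as $\mu_1\ge\dots\ge\mu_n=\lambda$.
Put $\mu_0=1$.
Some $r\in\{1,\dots,n\}$ satisfies $\mu_r\le\lambda^{1/n}\mu_{r-1}$.
Let $W(i)$ be the sum of the eigenspaces of $\Gamma^Z_i$ with eigenvalue at least $\mu_{r-1}$.
This is a proper family, and all the remaining eigenvalues are at most $\mu_r$.
By~\eqref{eq:lyap},
\[
    \theta\mu_{r-1}V(a)P_{ta}V(a)^\top\preceq\Gamma^Z_{ha}\qquad(a\in Q_1).
\]
Hence $\rho(W)^2\le\mu_r/(\theta\mu_{r-1})\le4q\lambda^{1/n}$.

The Gramians are rational matrices of polynomial bit length, so $\lambda$ is either zero or at least $2^{-L^{O(1)}}$.
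Exact tests of positive definiteness therefore determine the upper bound within a factor of two in polynomial time.
This yields $d(V)\le\hat d\le4\sqrt q\,d(V)^{1/n}$.
\end{proof}

If $q\le3$, as in $\mathcal C$, then $d(V)\ge1/2$ implies $\lambda^{1/2}\ge(4\sqrt3)^{-n}>7^{-n}$.
So $d(V)\ge1/2$ can be distinguished from $d(V)\le7^{-n}$ in polynomial time.
We also record that
\begin{equation}\label{eq:sep}
    d(V)=0\quad\text{or}\quad d(V)\ge2^{-L^{O(1)}},
\end{equation}
and that we can decide in polynomial time which case holds.

\subsection{Trading time for order}

\begin{theorem}\label{thm:tradeoff}
There is an algorithm that, given a normalized system with $\alpha(i)\le2$ for all $i\in N_0$ and an integer $K$ with $6\le K\le n$, returns $\hat d$ with
\[
    d(V)\le\hat d\le12\sqrt q\,d(V)^{1/K}
\]
in time $\nu^{O(n/K)}L^{O(1)}$.
\end{theorem}

The idea is to propagate subspaces from the inputs while keeping track of their accuracy.
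A full subspace is known exactly, so accuracy is lost only along paths of lines.
We restore it by guessing a vector on such a path, and we show that each guess helps $\Omega(K)$ subsystems.

We may assume that $d(V)>0$, so that there is an input vertex.
Fix a rational $\delta\in(0,1/2]$ and put
\[
    k=\lfloor K/6\rfloor,\qquad \beta=\frac{\theta\delta^2}{4}=\frac{\delta^2}{16q},\qquad \tau=\beta^{3k+2},\qquad \xi=(\delta/4)^k.
\]
Note that $\beta^k\le\xi^2$ and $18\beta^2\le\theta$.
A \emph{guess} is a list $X$ of pairs $(j,x)$ with $j\in N_0$ and $x\in V(j)$.
Algorithm~\ref{alg:test} accepts or rejects a guess.

\begin{algorithm}[ht]
\caption{Testing a guess $X$ at tolerance $\delta$}\label{alg:test}
\begin{algorithmic}[1]
\STATE Let $F$ be the set of input vertices, and $\caS=\{[j,I]:j\in F\}\cup\{[j,xx^\top]:(j,x)\in X\}$.
\WHILE{there are $j\notin F$ and $Z,Z'\in\caS$, possibly equal, with $\Gamma^Z_j+\Gamma^{Z'}_j\succ\tau I$}
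\STATE Add $j$ to $F$ and $[j,I]$ to $\caS$.
\ENDWHILE
\STATE For $j\in F$, put $H_j=I$ and $w(j)=1$.
\STATE For $j\notin F$, let $H_j$ be a matrix of largest trace among $\Gamma^Z_j$ ($Z\in\caS$), with ties broken in a fixed order, and put $w(j)=\tr H_j$.
\STATE Call an arc $a$ \emph{strong} if $\tr\bigl(V(a)H_{ta}V(a)^\top\bigr)>\delta^2w(ta)$. Let $R\supseteq F$ be the set of vertices reachable from $F$ along strong arcs.
\STATE Accept if $F\ne Q_0$ and $w(j)\ge\beta^{2k}$ for all $j\in R$. Otherwise reject.
\end{algorithmic}
\end{algorithm}

From now on, $F$ and $\caS$ denote the final sets.
The rule in the loop is monotone, so they do not depend on the order of the updates, and they can only grow when $X$ is extended.

For every $j$, we have $H_j\preceq\Gamma^Z_j$ for some $Z\in\caS$.
By~\eqref{eq:lyap}, for every arc $a$ there is thus a source $Z\in\caS$ with
\begin{equation}\label{eq:push}
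    \theta\,V(a)H_{ta}V(a)^\top\preceq\Gamma^Z_{ha}.
\end{equation}
Taking traces, we obtain
\begin{equation}\label{eq:decay}
    w(ha)>\beta\,w(ta)\qquad\text{if $a$ is strong and $ha\notin F$}.
\end{equation}

Call $j$ a \emph{line vertex} if $j\notin F$ and $w(j)\ge\beta^{2k}$.
For such $j$, the least eigenvalue of $H_j$ is at most $\tau<w(j)$, and so $\alpha(j)=2$.
Let $v_j$ and $u_j$ be orthonormal eigenvectors of $H_j$ for its larger and smaller eigenvalue, and put $\Pi_j=v_jv_j^\top$.
For $j\in F$, put $\Pi_j=I$.
In both cases,
\begin{equation}\label{eq:top}
    \Pi_j\preceq\frac{2}{w(j)}H_j,\qquad w(j)\ge\beta^{2k}.
\end{equation}
The next lemma shows that the lines are automatically consistent with one another.

\begin{lemma}\label{lem:align}
If $ha$ is a line vertex, and $ta$ is a line vertex or belongs to $F$, then $\norm{u_{ha}^\top V(a)\Pi_{ta}}\le\xi$.
\end{lemma}
\begin{proof}
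Put $j=ha$ and take $Z$ as in~\eqref{eq:push}.
Since $j\notin F$, some unit vector $u$ satisfies $u^\top(H_j+\Gamma^Z_j)u\le\tau$.
By~\eqref{eq:top}, $(u^\top v_j)^2\le2\tau/w(j)$.
Choosing the sign of $u$ so that $u^\top u_j\ge0$, we get
\[
    \norm{u-u_j}^2=2-2u^\top u_j\le2-2(u^\top u_j)^2=2(u^\top v_j)^2\le4\tau/w(j).
\]
As $\norm{\Gamma^Z_j}\le w(j)$, the triangle inequality gives $\norm{(\Gamma^Z_j)^{1/2}u_j}\le\sqrt\tau+2\sqrt\tau$.
By~\eqref{eq:push} and~\eqref{eq:top},
\[
    \norm{u_j^\top V(a)\Pi_{ta}}^2\le\frac{2}{\theta\,w(ta)}\,u_j^\top\Gamma^Z_ju_j\le\frac{18\tau}{\theta\beta^{2k}}\le\beta^k\le\xi^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sound}
If some guess is accepted, then $d(V)\le\sqrt2\,\delta$.
\end{lemma}
\begin{proof}
All vertices of $R\setminus F$ are line vertices.
Put $W(j)=\im\Pi_j$ for $j\in R$ and $W(j)=\{0\}$ otherwise.
This family is proper because $F\ne Q_0$.
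Only arcs with $ta\in R$ and $ha\notin F$ can have a nonzero residual.
If such an arc is strong, then $ha\in R\setminus F$, and its residual is at most $\xi\le\delta$ by Lemma~\ref{lem:align}.
If it is not strong, then $\norm{V(a)\Pi_{ta}}^2\le2\delta^2$ by~\eqref{eq:top}.
\end{proof}

\begin{lemma}\label{lem:complete}
If $d(V)\le\beta^{3k}$, then some guess with at most $n/k$ pairs is accepted.
\end{lemma}
\begin{proof}
Let $W$ be an optimal proper family, with projectors $P_j$.
Then $2\rho(W)^2\le2\beta^{6k}\le\tau$.
Call a guess \emph{honest} if all its pairs $(j,x)$ satisfy $x\in W(j)$ and $\norm x\le1$.

For an honest guess, every vertex in $F$ is full in $W$, and every source in $\caS$ satisfies the hypothesis of Lemma~\ref{lem:leak}.
Indeed, this holds initially.
If it holds at some stage and $u\perp W(j)$ is a unit vector, then $u^\top(\Gamma^Z_j+\Gamma^{Z'}_j)u\le2\rho(W)^2\le\tau$ for all $Z,Z'\in\caS$, so $j$ is not added.
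In particular, $F\ne Q_0$.

Call a subsystem $j$ \emph{heavy} if $w(j)\ge\beta^k$.
A heavy subsystem stays heavy when the guess is extended.
We claim that a rejected honest guess can be extended by one pair to an honest guess with at least $k$ more heavy subsystems.
Starting from the empty guess, this proves the lemma, since there are at most $n$ subsystems.

Suppose that an honest guess is rejected.
Take a shortest path $j_0,\dots,j_p$ of strong arcs from $F$ to a vertex with $w(j_p)<\beta^{2k}$.
Then $j_1,\dots,j_{p-1}$ are distinct line vertices, and $j_p\notin F$.
By~\eqref{eq:decay}, we have $w(j_{p-\ell})<\beta^{2k-\ell}$ for $0\le\ell\le p$.
Since $w(j_0)=1$, it follows that $p>2k$.
Hence the $k$ vertices
\[
    i_\ell=j_{p-k+\ell}\qquad(0\le\ell<k)
\]
are line vertices, and none of them is heavy.

For $\ell<k-1$, let $a_\ell$ be the arc of the path from $i_\ell$ to $i_{\ell+1}$.
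This arc is strong, and the smaller eigenvalue of $H_{i_\ell}$ is at most $\tau$.
Thus $\delta^2w(i_\ell)<w(i_\ell)\norm{V(a_\ell)v_{i_\ell}}^2+\tau$.
Since $\tau/w(i_\ell)\le\beta^{k+2}\le\xi^2$, we have $\norm{V(a_\ell)v_{i_\ell}}^2>\delta^2-\xi^2$.
Lemma~\ref{lem:align} now gives scalars $c_\ell$ with
\[
    \norm{V(a_\ell)v_{i_\ell}-c_\ell v_{i_{\ell+1}}}\le\xi,\qquad
    1\ge c_\ell^2>\delta^2-2\xi^2\ge\delta^2/4.
\]

Put $x=P_{i_0}v_{i_0}$.
By~\eqref{eq:top} and Lemma~\ref{lem:leak},
\[
    \norm{v_{i_0}-x}^2=\norm{P_{i_0}^\perp\Pi_{i_0}P_{i_0}^\perp}\le\frac{2\rho(W)^2}{w(i_0)}\le\frac{\tau}{\beta^{2k}}\le\xi^2.
\]
Let $\pi_\ell$ be the subpath from $i_0$ to $i_\ell$.
By induction, $\norm{V(\pi_\ell)x-c_0\cdots c_{\ell-1}v_{i_\ell}}\le(\ell+1)\xi$.
Therefore, for all $\ell<k$,
\[
    \norm{V(\pi_\ell)x}\ge(\delta/2)^{k-1}-k(\delta/4)^k\ge(\delta/2)^k,
\]
and so $\tr\Gamma^{[i_0,xx^\top]}_{i_\ell}\ge\theta^k(\delta/2)^{2k}=\beta^k$.
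Appending $(i_0,x)$ keeps the guess honest and makes all of $i_0,\dots,i_{k-1}$ heavy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Put $m=\lfloor n/k\rfloor=O(n/K)$.
We first show how to decide whether some guess with at most $m$ pairs is accepted.
Enumerate the $n^{O(m)}$ possible lists of vertices, and treat the at most $2m$ coordinates of the guessed vectors as real variables.

For a fixed list, only $O(n)$ sources can ever enter $\caS$.
The entries of their Gramians are rational polynomials of degree at most two in the variables.
Every comparison in Algorithm~\ref{alg:test} involves at most two sources and one vertex or arc.
Positive definiteness is tested by leading principal minors of order at most two.
So all comparisons that could possibly occur are determined by the signs of $\nu^{O(1)}$ polynomials of degree at most four, which we can write down in advance.
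We list their sign vectors by Theorem~\ref{thm:signs} and run Algorithm~\ref{alg:test} on each.
The total time is $\nu^{O(m)}$ times a polynomial in $L$ and the bit length of $\delta$.

If $d(V)=0$, return zero.
Otherwise, try $\delta=1/2,1/4,\dots$ and stop at the first value for which no such guess is accepted.
By Lemma~\ref{lem:sound} and~\eqref{eq:sep}, this happens after polynomially many steps.
Return $\hat d=3\delta$.
We have $d(V)\le\hat d$, either because $\delta=1/2$ or because a guess was accepted at tolerance $2\delta$.
By Lemma~\ref{lem:complete}, $d(V)>\beta^{3k}=(\delta/(4\sqrt q))^{6k}$.
Since $6k\le K$ and $d(V)\le1$, this gives $\hat d\le12\sqrt q\,d(V)^{1/K}$.
\end{proof}

\section{On the role of the network}\label{sec:network}
In this section, we classify the networks on which the distance is hard to estimate.
Call a network \emph{input-reachable} if every subsystem is reachable by a directed path from $\Nin_0$.
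If this fails, then $d(V)=0$ for every system on the network.

\begin{theorem}\label{thm:network}
\quad
\begin{enumerate}
\item There is a polynomial-time estimator of order one for normalized systems with scalar subsystems, and also for normalized systems with acyclic $N$ and arbitrary dimensions.
\item Fix $\gamma\in(0,1)$ and an input-reachable network $(N,\Nin_0)$ that contains a directed cycle.
Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time estimator of order $n^{1-\gamma}$ for normalized systems on this network with arbitrary subsystem dimensions.
\end{enumerate}
\end{theorem}

For the second part, we first compress the construction of Section~\ref{sec:hard} into two matrices.
For $A_1,A_2\in\R^{n\times n}$ and a subspace $S$ with orthogonal projector $P$, put
\[
    r(S)=\max\{\norm{P^\perp A_1P},\norm{P^\perp A_2P}\}.
\]

\begin{lemma}\label{lem:pair}
Given $\varphi$, $k$, and $\eps$ as in Theorem~\ref{thm:gap}, one can construct, in polynomial time in the same sense, rational $n\times n$ matrices $A_1,A_2$ of norm at most one and a standard basis vector $b$.
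Here $n\le31kM$ does not depend on $\eps$, and the following hold.
\begin{enumerate}
\item If $\varphi$ is satisfiable, then some proper subspace $S\ni b$ has $r(S)\le\eps^k$.
\item Otherwise, every nonzero proper subspace $S$ has $r(S)\ge\eps/(5n^3)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start from the system of Theorem~\ref{thm:gap}.
Add an arc carrying $1$ from each literal subsystem to $s$, and an arc carrying $e_1^\top$ from the last vertex of each gate chain to $s$.
There are still no parallel arcs.
The family from the satisfiable case still has residual at most $\eps^k$, because $s$ is on.

Consider subspaces $W(i)$ for $i\in N_0$, not all zero, such that every arc of the new network has residual less than $\eps$.
We claim that $s$ is on.
By Lemma~\ref{lem:gadgets}, a nonzero subspace in a variable chain turns a literal subsystem on, and this turns $s$ on.
A nonzero subspace in a gate chain propagates to the last vertex.
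A unit vector there has a coordinate of absolute value at least $1/\sqrt2$, so $s$ or the output of the gate is on.
If $y_j$ is on, then the second gate chain of clause $j$ is nonzero.
If $z_j$ is on, then so is $z_M$, and the variable chains are nonzero.
This proves the claim.
By the proof of Theorem~\ref{thm:gap}, all subsystems are then full if $\varphi$ is unsatisfiable.

Number the subsystems $1,\dots,p$, and identify $\R^n$ with $\bigoplus_iV(i)$.
Let $b$ be the basis vector of $V(s)$.
Let $A_1$ act on $V(i)$ as multiplication by $i/p$.
Let $A_2$ have the block $V(a)/p$ in position $(ha,ta)$ for each arc $a$ of the new network, and zero blocks elsewhere.
A $p\times p$ block matrix has norm at most $p$ times its largest block norm.
Hence $\norm{A_2}\le1$, and the first assertion holds with $S=\bigoplus_iW(i)$.

For the second assertion, suppose that a nonzero proper subspace $S$ with projector $P$ has $r:=r(S)<\eps/(5n^3)$.
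Since $A_1$ is symmetric, $\norm{A_1P-PA_1}=\norm{P^\perp A_1P}\le r$.
The $(i,j)$ block of this commutator is $\frac{i-j}{p}P_{ij}$.
Comparing Frobenius norms, the block diagonal part $\bar P$ of $P$ satisfies $\norm{P-\bar P}\le p\sqrt n\,r\le n^2r$.
So every eigenvalue of $\bar P$ is within $n^2r$ of $0$ or $1$.
Rounding these eigenvalues gives a block diagonal orthogonal projector $P'$ with $\norm{P-P'}\le2n^2r<1$.
In particular, $P'$ has the same rank as $P$.
Moreover,
\[
    \norm{(I-P')A_2P'}\le r+4n^2r\le5n^2r.
\]
The blocks of $P'$ therefore define subspaces, neither all zero nor all full, for which every arc has residual at most $5pn^2r<\eps$.
This contradicts the preceding claim.
\end{proof}

As in Lemma~\ref{lem:residual}, the minimum of $r(S)$ over nonzero proper subspaces is the distance from $(A_1,A_2)$ to a real pair with a nontrivial common invariant subspace.
Taking $\eps=1/2$ and $k$ as in Corollary~\ref{cor:hard}, we obtain the following.

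\begin{corollary}
Fix $\gamma\in(0,1)$.
Given rational $n\times n$ matrices $A_1,A_2$ of norm at most one, it is NP-hard to distinguish whether this distance is at least $1/(10n^3)$ or at most $2^{-n^{1-\gamma}}$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
\emph{[Scalar subsystems]}
A proper family is specified by the nonempty set of subsystems that are off.
Its residual is the largest norm on an arc that enters this set from outside.
So $d(V)$ is the least $\delta\ge0$ for which the arcs with $\norm{V(a)}>\delta$ fail to connect the input vertices to every subsystem.
This is found by graph search.

\emph{[Acyclic networks]}
We may assume that $d(V)>0$.
For $i\in N_0$, let $\tilde B_i$ be the horizontal concatenation of the matrices on the non-loop arcs of $Q$ entering $i$.
Let $d_i$ be the least spectral norm of a real perturbation of $[A(i)\ \ \tilde B_i]$ that makes the pair $(A(i),\tilde B_i)$ uncontrollable.
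We claim that
\[
    d(V)\le\min_{i\in N_0}d_i\le\sqrt q\,d(V).
\]
For the first inequality, take the controllable subspace of the perturbed pair at $i$ and full subspaces elsewhere.
For the second, take an optimal proper family, and let $i$ be the first subsystem in a topological order that is not full.
All non-loop arcs into $i$ have full tails.
Subtracting $P_i^\perp[A(i)P_i\ \ \tilde B_i]$, which has norm at most $\sqrt q\,d(V)$, makes the pair uncontrollable.

Put $G=[A(i)-\zeta I\ \ \tilde B_i]$ for $\zeta\in\C$.
Hu and Davison~\cite{HD04} proved that
\[
    d_i=\inf_{\zeta\in\C}\ \sup_{g\in(0,1]}\ \sigma_{2\alpha(i)-1}
    \begin{bmatrix}\operatorname{Re}G&-g\operatorname{Im}G\\ g^{-1}\operatorname{Im}G&\operatorname{Re}G\end{bmatrix},
\]
where $\sigma_j$ is the $j$th largest singular value.
For a real matrix $Y$, the inequality $\sigma_j(Y)\le\delta'$ with $\delta'\ge0$ is determined by the signs of the coefficients of the characteristic polynomial of $YY^\top-\delta'^2I$, by Descartes' rule of signs.
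After clearing powers of $g$, the statement $d_i<\delta$ is thus a sentence in the four real variables $\operatorname{Re}\zeta$, $\operatorname{Im}\zeta$, $\delta'$, and $g$.
Its polynomials have polynomial degree and bit length, so Theorem~\ref{thm:signs} decides it in polynomial time.
By~\eqref{eq:sep}, trying powers of two for $\delta$ gives an estimator of order one.

\emph{[Networks with a cycle]}
Take $A_1,A_2,b$ from Lemma~\ref{lem:pair}, and denote their dimension by $n_0$.
Fix a simple directed cycle $i_1,\dots,i_\ell$ of $N$, where $\ell\ge2$.
Give its vertices the space $\R^{n_0}$, and give all other vertices of $Q$ the space $\R$.
Put $I$ on the arcs of the cycle.
Set $A(i_1)=A_1$ and $A(i_2)=A_2$, and let all other local dynamics be zero.
Let $b_i=b$ on the cycle and $b_i=1$ elsewhere, and put $b_{ha}b_{ta}^\top$ on every remaining non-loop arc of $Q$.

If $\varphi$ is satisfiable, take the subspace $S$ from Lemma~\ref{lem:pair} on the cycle and full subspaces elsewhere.
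This shows that $d(V)\le\eps^k$.

Suppose that $\varphi$ is unsatisfiable and that a family $W$ has $\rho(W)<\eps/(15n_0^3)$.
Since $\rho(W)<1$, the dimensions cannot decrease along the identity arcs, so they are constant around the cycle.
For projectors of equal rank, $\norm{P_{i_1}-P_{i_2}}=\norm{P_{i_2}^\perp P_{i_1}}\le\rho(W)$.
Using the self-loops at $i_1$ and $i_2$, we get $r(W(i_1))\le3\rho(W)$.
By Lemma~\ref{lem:pair}, $W(i_1)$ is zero or full, and hence every $W(i)$ is zero or full.
Every non-loop arc has norm one, so a full tail forces a full head.
By input-reachability, $W$ is not proper.
Thus $d(V)\ge\eps/(15n_0^3)$.

The system has $n\le31|N_0|kM$ states.
Choose an integer $k\ge(62|N_0|M)^{1/\gamma}$ that is polynomial in $M$, so that $k\ge2n^{1-\gamma}$.
For an estimator of order $n^{1-\gamma}$ with constant $c$, choose $\eps=\nu^{-c}/(30n_0^3)$.
The estimator returns at most $\nu^c\eps^2=\eps/(30n_0^3)$ if $\varphi$ is satisfiable, and at least $\eps/(15n_0^3)$ otherwise.
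It therefore decides satisfiability.
\end{proof}

\end{document}
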